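\documentclass[conference]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\title{The Value of Transmitter Memory in Linear Streaming with Block-wise Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
A transmitter streams packets in order over an i.i.d.\ erasure channel with success probability $p$, and receives feedback every $d$ slots. If it applies the same linear code in every block, matching the in-order decoding exponent of immediate feedback leaves a throughput below $1/d$. We ask how much memory it needs to avoid this loss. For schemes that send linear combinations of whole packets, we find the exact number of controller states required for every throughput, exponent, $p$ and $d$. The optimum uses uncoded repetition only. For a fixed number $S\ge2$ of states and a fixed feasible positive exponent, the gap to capacity as $d\to\infty$ is $(c\log^{(S-1)}d+O(1))/d$, where $c=-p/\log(1-p)$ and $\log^{(j)}$ is the $j$-fold logarithm. Thus one bit of memory removes the trade-off in the limit. We also show that iterated logarithms govern linear schemes with unlimited memory, when the constraint is on the probability that a fixed number of consecutive blocks deliver nothing.
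\end{abstract}

\section{Introduction}

\subsection{Motivation}
An application that consumes packets in order comes to a halt whenever the oldest missing packet fails to arrive. The transmitter can shorten these halts by protecting that packet. Between two feedback messages, however, it cannot tell whether the packet has already arrived, and so some of the protection is wasted.

Joshi, Kochman and Wornell \cite{jkw} measure this conflict by the throughput $\tau$ and the exponent $\lambda$ of the time between in-order deliveries. With feedback every $d$ slots, they find a trade-off that deteriorates quickly as $d$ grows. Their schemes are time-invariant: the feedback decides which packets enter the next block, but the pattern in which they are combined never changes.

Such a transmitter has two handicaps. It hears from the receiver rarely, and it does not remember how long the receiver has been waiting. More feedback costs channel resources, while a few bits of memory cost almost nothing. It is therefore natural to ask how much of the loss is due to the second handicap. How many states must a transmitter have in order to achieve a given pair $(\tau,\lambda)$?

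\subsection{Previous Work}
The closest work is \cite{jkw} and its extended version \cite{jkw2}. They propose a family of time-invariant schemes, prove it optimal among time-invariant schemes for $d=2,3$, and give numerical evidence for larger $d$. Conjecture~2 of \cite{jkw} asserts that no scheme improves on time-sharing between time-invariant schemes.

Increasing the redundancy after a failure is an old idea. Weldon's selective-repeat protocol \cite{weldon} sends more copies of a packet in later retransmissions. Birk and Keren \cite{birk} send few copies in early rounds and many in the last round before a deadline. Multi-burst retransmission for streaming is studied in \cite{yao}, and adaptive coding for low in-order delay in \cite{garrido,cohen}. Sahai \cite{sahai} shows that reacting to feedback improves fixed-delay error exponents. Our optimal schemes are of the kind used in \cite{weldon,birk}. What we add is an exact converse against all linear codes and all controllers of a given size.

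Counting states as a resource follows the work of Hellman and Cover on hypothesis testing \cite{hellman}. Iterated logarithms also appear in the achievability bound of Yavas, Kostina and Effros for codes with a few decoding times \cite{yavas}. We know of no earlier work on the memory needed to achieve an in-order decoding exponent.

\subsection{Our Contributions}
Our theorems concern linear combinations of whole packets, over any field, on the i.i.d.\ erasure channel. Theorem~\ref{thm:main} shows that the least number of states that achieves $(\tau,\lambda)$ is the number of steps an explicit scalar recursion takes to become non-positive. With one state, the schemes proposed in \cite{jkw} are optimal for every $d$. Two states disprove Conjecture~2 of \cite{jkw} for every $d\ge2$.

The gain is large. For $p=0.6$ and $d=100$, the best throughput at the exponent of immediate feedback is $0.010$ with one state and $0.574$ with two. In general, each additional state applies one more logarithm to the loss per block as $d\to\infty$ (Theorem~\ref{thm:fixed}). Theorem~\ref{thm:count} gives the number of states in closed form, up to an additive constant that depends only on $p$.

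An exponent describes only very long waits. In Theorem~\ref{thm:horizon} we therefore allow unlimited memory and constrain the probability of $k$ consecutive blocks without a delivery. For fixed $k$, we find the best throughput to within $O(1/d)$.

\section{Problem Setup}

\subsection{System Model}
We use the model of \cite{jkw}. In each slot the transmitter sends a linear combination of finitely many of the packets $s_1,s_2,\ldots$, with coefficients known to the receiver. It arrives with probability $p\in(0,1)$, independently of everything else. After each block of $d\ge2$ slots, the transmitter learns the set $R\subseteq\{1,\ldots,d\}$ of slots received in that block. Logarithms are natural, and
\[
q=1-p,\qquad L=\log(1/q),\qquad c=p/L .
\]

Let $K$ be the span of the coefficient vectors received before a block. Packet $s_k$ is \emph{seen} \cite{ssm,jkw} if $K$ contains a vector whose last nonzero coordinate is $k$. By Gaussian elimination, the unseen packets form a basis modulo $K$. We denote them, in order, by $e_1,e_2,\ldots$. The packets before $e_1$ have all been decoded, and $e_1$ has not. Subtracting a vector of $K$ from a transmission does not change what the receiver learns, so the following description is fully general.

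\begin{defn}[Block Codes]
A block code is a list $v_1,\ldots,v_d$ of linear combinations of $e_1,e_2,\ldots$. The block \emph{stalls} if $e_1$ is not in the span of $\{v_i:i\in R\}$, that is, if it delivers nothing in order. The stall probability is denoted by $Q$, and the \emph{waste} is
\[
W=dp-\E\rank\{v_i:i\in R\}.
\]
\end{defn}

Note that $Q\ge q^d$. A \emph{linear scheme} chooses the code of each block as an arbitrary, possibly random, function of the past.

\begin{defn}[Finite-state Schemes]
An $S$-state scheme has a controller with $S$ states. In each block it draws a code from a distribution that depends only on the current state. It then draws the next state from a distribution that depends only on the current state, the code and $R$.
\end{defn}

As in \cite{jkw}, the list of unseen packets is available for free. The states count the memory used to decide how these packets are combined, including any clock. Time-invariant schemes have one state.

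\subsection{Throughput and Delay Metrics}
Let $W^{(t)}$ be the waste of the code used in block $t$. The throughput is the rate at which innovative packets arrive,
\[
\tau=p-\frac1d\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\E W^{(t)} .
\]

\begin{defn}[Stall Frequency and Exponent]
The frequency of $k$ consecutive stalls is
\[
\pi_k=\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\Pr(\text{blocks }t,\ldots,t+k-1\text{ stall}),
\]
and the in-order decoding exponent is
\[
\lambda=\liminf_{k\to\infty}\frac{-\log\pi_k}{kd}.
\]
\end{defn}

In steady state $\pi_k=\Pr(T>kd)$, where $T$ is the time from a block boundary to the next delivery. For a time-invariant scheme $\pi_k=Q^k$, and we recover the exponent computed in \cite{jkw}. Every scheme has $\tau\le p$ and $\lambda\le L$, and immediate feedback attains both limits.

A scheme \emph{achieves} $(\tau,\lambda)$ if its throughput is at least $\tau$ and its exponent is at least $\lambda$. Let $S^*(\tau,\lambda)$ be the least number of states of such a scheme, or $\infty$ if no finite number suffices. We treat one state in Section~\ref{sec:none}, finitely many in Section~\ref{sec:finite}, and unlimited memory in Section~\ref{sec:unlimited}.

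\section{No Memory}
\label{sec:none}
A one-state scheme is described by a single pair $(Q,W)$. We show that the best pairs need no coding.

\begin{defn}[Repetition Codes]
For $0\le a\le d$, the code $C_a$ sends $e_1$ in the first $a$ slots, and then $e_2,\ldots,e_{d-a+1}$ once each. Its stall probability is $q^a$ and its waste is
\[
w_a=ap-1+q^a .
\]
\end{defn}

Let $w:[q^d,1]\to\mathbb{R}$ be the piecewise linear function with $w(q^a)=w_a$. A random choice between $C_a$ and $C_{a+1}$ attains any pair $(Q,w(Q))$. We call it a \emph{mixed} repetition code. The slope of $w$ on $[q^{a+1},q^a]$ is $1-q^{-a}$, so $w$ is convex and non-increasing. Comparing a real $n\in[0,d]$ with the neighboring integers gives
\begin{equation}
|w(q^n)-pn|\le2. \label{eq:w}
\end{equation}

If a stall is assigned a price $h\ge0$, the cheapest repetition code costs
\begin{equation}
\Phi(h)=\min_{0\le a\le d}\,(w_a+hq^a). \label{eq:Phi}
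\end{equation}
Going from $a$ to $a+1$ changes the cost by $p(1-(1+h)q^a)$. Hence for $h\le q^{-d}-1$ the minimum is attained at
\[
a(h)=\lceil\log(1+h)/L\rceil .
\]
When $h=q^{-a}-1$ with $a<d$, both $a$ and $a+1$ attain it, and so
\begin{equation}
\Phi(h)=w(Q)+hQ\quad\text{for all }Q\in[q^{a+1},q^a]. \label{eq:tangent}
\end{equation}
Writing $a(h)=\log(1+h)/L+\theta$ gives $\Phi(h)=c\log(1+h)-1+p\theta+q^\theta$. By convexity $q^\theta\le1-p\theta$ on $[0,1]$. Thus, for $0\le h\le q^{-d}-1$,
\begin{equation}
c\log(1+h)-1\le\Phi(h)\le c\log(1+h). \label{eq:Philog}
\end{equation}

\begin{lem}[Optimality of Repetition]
\label{lem:block}
Every block code, deterministic or random, satisfies $W+hQ\ge\Phi(h)$ for all $h\ge0$. Consequently $W\ge w(Q)$.
\end{lem}
\begin{proof}
We use Harris's inequality \cite{harris}: if $A$ is a decreasing event and $Z$ an increasing event of finitely many independent bits, then $\Pr(A\cap Z)\le\Pr(A)\Pr(Z)$.

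By linearity it suffices to treat a deterministic code. Let $V_i$ be the span of $\{v_j:j\in R,\ j\le i\}$, and define
\[
A_i=\{e_1\notin V_i\},\quad Z_i=\{v_i\in V_{i-1}+\langle e_1\rangle\},
\]
and $z_i=\Pr(Z_i)$. The event $A_{i-1}$ is decreasing in $R$, the event $Z_i$ is increasing, and both depend only on the slots before $i$. If $A_{i-1}$ holds and $A_i$ fails, then $i\in R$ and $e_1-\alpha v_i\in V_{i-1}$ for some $\alpha\ne0$, so $Z_i$ holds. Therefore
\[
\Pr(A_{i-1})-\Pr(A_i)\le p\Pr(A_{i-1}\cap Z_i)\le pz_i\Pr(A_{i-1}),
\]
which gives $Q=\Pr(A_d)\ge\prod_i(1-pz_i)$.

Next we compute the dimension of $V_d+\langle e_1\rangle$ in two ways, adding $e_1$ last or first:
\[
\dim V_d+1_{A_d}=1+|R|-\sum_{i\in R}1_{Z_i}.
\]
Taking expectations gives $W=p\sum_iz_i-1+Q$. Hence
\[
W+hQ\ge p\sum_iz_i-1+(1+h)\prod_i(1-pz_i).
\]
The right side is affine in each $z_i$, so its minimum over $[0,1]^d$ is at a vertex. At a vertex with $a$ ones it equals $w_a+hq^a$. This proves the first claim, and \eqref{eq:tangent} gives the second.
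\end{proof}

Thus the best throughput of a one-state scheme with exponent $\lambda$ is $p-w(e^{-\lambda d})/d$. For $a\ge1$, the code $C_a$ has the same $(\tau,\lambda)$ as the scheme with parameter $a$ suggested in \cite{jkw}. Those schemes are therefore optimal among one-state schemes for every $d$.

\begin{rem}
\label{rem:share}
Between consecutive integers, $w(q^n)$ is concave in $n$. So no block code lies above the polygon through the suggested points in the $(\tau,\lambda)$ plane, and this polygon is the time-sharing boundary sought in \cite{jkw}. Its edges are attained by deterministic schedules. Drawing the code independently in each block averages $Q$ rather than $\log Q$.
\end{rem}

\section{General Finite Memory}
\label{sec:finite}

\subsection{Analyzing Finite-state Schemes}
Let $W_i$ and $Q_i$ be the waste and the stall probability in state $i$, and let $\mathbf W=(W_i)$. Let $P$ be the transition matrix of the controller. Let $M_{ij}$ be the probability, in state $i$, that the block stalls and the next state is $j$. Then $0\le M\le P$ entrywise, and $(M\one)_i=Q_i$.

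\begin{lem}
\label{lem:irr}
If $P$ is irreducible with stationary distribution $\nu$, then
\[
(\tau,\lambda)=\Big(p-\frac{\nu\mathbf W}{d},\ -\frac{\log\rho(M)}{d}\Big),
\]
where $\rho$ is the spectral radius. Any pair achieved with $S$ states is achieved by an irreducible scheme with at most $S$ states.
\end{lem}
\begin{proof}
For any finite chain, the time averages of the state distribution converge to a stationary distribution $\nu$. Then $\tau=p-\nu\mathbf W/d$ and $\pi_k=\nu M^k\one$. In the irreducible case $\nu$ is positive, so $\pi_k^{1/k}\to\rho(M)$ by Gelfand's formula.

In general $\nu$ is a convex combination of the stationary distributions of the closed irreducible classes. Some class of positive weight has throughput at least $\tau$. Its stall frequencies are at most a constant times $\pi_k$, so its exponent is at least $\lambda$.
\end{proof}

\subsection{Finding the Least Number of States}
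If $\lambda\le L/d$, the code $C_1$ achieves $(p,\lambda)$ with one state. So fix $0\le\tau\le p$ and $L/d<\lambda\le L$, and put
\[
g=d(p-\tau),\qquad n=\lambda d/L,\qquad\delta=q^n=e^{-\lambda d}.
\]
Here $g$ is the permitted waste per block, and $n\in(1,d]$ is roughly the number of copies that a one-state scheme would need. Define
\begin{equation}
F(h)=\frac{\Phi(h)-\delta h-g}{1-\delta}. \label{eq:F}
\end{equation}

\begin{thm}[Exact Trade-off]
\label{thm:main}
Let $0\le\tau\le p$ and $L/d<\lambda\le L$. Set $H_0=q^{1-\lceil n\rceil}-1$, and $H_{j+1}=F(H_j)$ as long as $H_j>0$. Then
\[
S^*(\tau,\lambda)=\min\{j\ge1:H_j\le0\},
\]
with $\min\emptyset=\infty$. When it is finite, it is attained by a scheme that uses only repetition codes.
\end{thm}

We first note two properties of the recursion. By \eqref{eq:tangent} with $a=\lceil n\rceil-1$,
\begin{equation}
H_1=\frac{w(\delta)-g}{1-\delta}. \label{eq:H1}
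\end{equation}
Since $w_1=0$, we have $\Phi(h)\le qh$, and hence
\begin{equation}
F(h)\le rh-g,\qquad r=\frac{q-\delta}{1-\delta}\in(0,q). \label{eq:r}
\end{equation}
In particular, the sequence $H_j$ is strictly decreasing.

One can think of $H_j$ as the extra future waste incurred by being in state $j$. The scheme below has one state for each of these levels. The converse shows that no controller can skip a level.

\begin{defn}[Ladder Scheme]
Let $S$ be the first index with $H_S\le0$. The ladder has states $1,\ldots,S$. It starts in state $S$, and returns there after every block that does not stall.

In state $j\ge2$ it uses $C_{a_j}$, where $a_j=a(H_{j-1})$. After a stall it stays in state $j$ with probability $\delta/q^{a_j}$, and otherwise moves to $j-1$.

In state $1$ it uses the mixed repetition code with stall probability $\delta$, and stays there after a stall.
\end{defn}

Since $0<H_{j-1}\le H_0$, we have $1\le a_j\le\lceil n\rceil-1<n$. So $\delta<q^{a_j}$, and the ladder is well defined and irreducible.

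\begin{proof}[Proof of Achievability]
The matrix $M$ of the ladder is triangular, with every diagonal entry equal to $\delta$. Hence $\rho(M)=\delta$ and the exponent is $\lambda$.

By the choice of $a_j$ for $j\ge2$, and by \eqref{eq:H1} for $j=1$,
\[
(1-\delta)H_j=W_j+(Q_j-\delta)H_{j-1}-g .
\]
With $\mathbf h=(H_1,\ldots,H_S)$, this reads $\mathbf h=\mathbf W-g\one+M\mathbf h$. Also
\[
(P\mathbf h)_j=(M\mathbf h)_j+(1-Q_j)H_S\le(M\mathbf h)_j .
\]
Thus $\mathbf h\ge\mathbf W-g\one+P\mathbf h$. Multiplying by the stationary distribution gives $\nu\mathbf W\le g$, so the throughput is at least $\tau$.
\end{proof}

\begin{proof}[Proof of Converse]
Suppose that $S$ states achieve $(\tau,\lambda)$. By Lemma~\ref{lem:irr} there is an irreducible scheme with at most $S$ states, $\nu\mathbf W\le g$ and $\rho(M)\le\delta$.

We use the relative values of average-cost dynamic programming \cite{puterman}. The range of $I-P$ consists of the vectors annihilated by $\nu$. So there is a vector $\mathbf h$ with $\mathbf h-P\mathbf h=\mathbf W-(\nu\mathbf W)\one$. Adding a constant, we may assume that $\min_ih_i=0$. Then $P\mathbf h\ge M\mathbf h$, and
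\begin{equation}
\mathbf h\ge\mathbf W-g\one+M\mathbf h. \label{eq:poisson}
\end{equation}
We claim that for every $H>0$ there is a state $i$ with
\begin{equation}
F(H)\le h_i<H. \label{eq:noskip}
\end{equation}

Let $u_i=\max(H-h_i,0)$. The vector $\mathbf u$ is non-negative and nonzero. There is a state $i$ with $u_i>0$ and $(M\mathbf u)_i\le\delta u_i$. Otherwise $M\mathbf u\ge\delta'\mathbf u$ for some $\delta'>\delta$, and iterating this would give $\rho(M)\ge\delta'$.

For this state $h_i<H$. Since $\mathbf h\ge H\one-\mathbf u$,
\[
(M\mathbf h)_i\ge HQ_i-\delta(H-h_i).
\]
Substituting in \eqref{eq:poisson} and applying Lemma~\ref{lem:block},
\[
(1-\delta)h_i\ge W_i+HQ_i-\delta H-g\ge\Phi(H)-\delta H-g .
\]
This proves \eqref{eq:noskip}.

Now suppose that $H_1,\ldots,H_S$ are all positive. By \eqref{eq:noskip}, each of the $S$ disjoint intervals $[H_{j+1},H_j)$, $0\le j<S$, contains an entry of $\mathbf h$. None of them contains the entry $0$. So the scheme has at least $S+1$ states, a contradiction.
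\end{proof}

\begin{rem}
If $n$ is an integer, the ladder needs no randomization: it can stay in state $j$ after a stall exactly when the first $n$ slots were erased. In slot $\ell$ a ladder uses only $s_1,\ldots,s_\ell$, as required in \cite{jkw}. Every received packet has fewer than $d$ unseen packets before it, and each block removes the first of them with probability at least $p$. So received packets wait at most $d/p$ further blocks on average, and the throughput is also the rate of in-order delivery.
\end{rem}

\begin{exmp}[One Bit of Memory]
Take $\lambda=L$, so that $\delta=q^d$. By Remark~\ref{rem:share}, time-sharing between time-invariant schemes wastes $w_d$ packets per block, and has throughput $(1-q^d)/d$. Solving $H_2\le0$ shows that the least waste with two states is
\[
\min_{1\le a<d}\frac{(1-\delta)w_a+(q^a-\delta)w_d}{(1-\delta)+(q^a-\delta)}<w_d .
\]
Hence Conjecture~2 of \cite{jkw} fails for every $p$ and every $d\ge2$. Table~\ref{tab:num} gives numerical values. For $d=100$, the best two-state ladder sends $5$ copies of the first unseen packet in its resting state and $100$ in the other. The best four-state ladder sends $1$, $2$, $5$ and $100$ copies.
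\end{exmp}

\begin{table}[t]
\centering
\caption{Best throughput at exponent $\lambda=L$, for $p=0.6$}
\label{tab:num}
\begin{tabular}{r|cccc}
$d$ & $S=1$ & $S=2$ & $S=3$ & $S=4$\\ \hline
20 & 0.0500 & 0.5263 & 0.5780 & 0.5920\\
100 & 0.0100 & 0.5741 & 0.5933 & 0.5979\\
1000 & 0.0010 & 0.5958 & 0.5991 & 0.5997
\end{tabular}
\end{table}

\subsection{Cost of a Positive Exponent}
We now solve the recursion asymptotically. Since $\delta H_0\le1$, the bounds \eqref{eq:Philog} give, for $0\le h\le H_0$,
\begin{equation}
-2\le(1-\delta)F(h)-\big(c\log(1+h)-g\big)\le0. \label{eq:Flog}
\end{equation}
Write $\log^{(j)}$ for the $j$-fold logarithm, with $\log^{(0)}x=x$.

\begin{thm}[Cost in Throughput]
\label{thm:fixed}
Fix $p$, $S\ge2$ and $\lambda\in(0,L]$. As $d\to\infty$, the best throughput of an $S$-state scheme with exponent at least $\lambda$ is
\[
p-\frac{c\log^{(S-1)}d+O(1)}{d}.
\]
\end{thm}
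\begin{proof}
Take $g=c\log^{(S-1)}d+B$ for a constant $B$. As $d\to\infty$ we have $\delta\to0$, and $H_1\sim c\lambda d$ by \eqref{eq:w} and \eqref{eq:H1}. For $2\le j\le S-1$ we have $g=o(\log^{(j-1)}d)$, so induction with \eqref{eq:Flog} gives $H_j\sim c\log^{(j-1)}d$. Thus $H_1,\ldots,H_{S-1}$ are positive for large $d$, and
\[
c\log(1+H_{S-1})=c\log^{(S-1)}d+B_0+o(1),
\]
where $B_0=c\log(c\lambda)$ if $S=2$, and $B_0=c\log c$ otherwise. By \eqref{eq:Flog}, for large $d$ we get $H_S<0$ if $B=B_0+1$, and $H_S>0$ if $B=B_0-3$. By Theorem~\ref{thm:main}, $S$ states suffice in the first case and do not suffice in the second.
\end{proof}

The leading term of the loss does not depend on $\lambda$. Once there are two states, the largest exponent $L$ costs asymptotically the same as any fixed positive exponent. With one state the loss tends to $c\lambda$.

The next result lets $\tau$, $\lambda$ and $d$ all vary. Let $\log^*x$ be the least $j\ge0$ with $\log^{(j)}x\le1$, and let $\log^+x=\max(\log x,0)$. Recall that one state suffices when $g\ge w(\delta)$.

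\begin{thm}[Cost in Memory]
\label{thm:count}
If $2L/d\le\lambda\le L$ and $0<g\le w(\delta)$, then
\[
S^*(\tau,\lambda)=\log^*n-\log^*g+\frac{\log^+(1/g)}{\log(1/r)}+O(1),
\]
where $r$ is given by \eqref{eq:r} and the implied constant depends only on $p$. If $\lambda>L/d$, then $S^*(p,\lambda)=\infty$.
\end{thm}
\begin{proof}
On $[0,H_0]$ the function $\Phi(h)-\delta h$ is increasing, since its slopes are $q^a-\delta$ with $a<n$. On $[0,p/q]\subseteq[0,H_0]$ it equals $(q-\delta)h$. Put $b=p^2/2<p/q$. As $1-\delta\ge p$,
\begin{equation}
F(h)\ge r\min(h,b)-g/p\qquad(0\le h\le H_0). \label{eq:Flow}
\end{equation}
If $g=0$, every $H_j$ is therefore positive, which proves the last claim. For $g>0$ we count the steps of the recursion in two phases. We use the fact that adding a constant to $x$, or multiplying $x$ by a constant, changes $\log^*x$ by $O(1)$.

\emph{First phase.} Let $\kappa=\max(4/c,4/L)$ and $y=e^{\kappa(1+g)}$, so that $y\ge\kappa^2>\kappa$. For $y<h\le H_0$ we have $(c/2)\log h\ge2+g$, and \eqref{eq:Flog} gives
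\begin{equation}
(2/\kappa)\log h\le F(h)\le(\kappa/2)\log h. \label{eq:kappa}
\end{equation}
Hence $F(h)/\kappa\le\log(h/\kappa)$ and $\kappa F(h)\ge\log(\kappa h)$. So a step from such an $h$ lowers $\log^*(h/\kappa)$ by at least one, and lowers $\log^*(\kappa h)$ by at most one.

Let $J\ge1$ be the first index with $H_J\le y$. If $J>1$, it follows that
\[
J=\log^*H_1-\log^*H_J+O(1).
\]
By \eqref{eq:kappa}, $2(1+g)\le H_J\le y$, so $\log^*H_J=\log^*g+O(1)$. Since $H_1>y>g$, \eqref{eq:H1} gives $pH_1\le w(\delta)\le2H_1$, so $\log^*H_1=\log^*n+O(1)$ by \eqref{eq:w}. If $J=1$, then $g\le w(\delta)\le g+y$, so $\log^*n=\log^*g+O(1)$. In both cases $S^*\ge J$ and
\[
J=\log^*n-\log^*g+O(1).
\]

\emph{Second phase.} It remains to show that
\begin{equation}
S^*-J=\frac{\log^+(1/g)}{\log(1/r)}+O(1). \label{eq:phase2}
\end{equation}
Note that $\log(1/r)\ge L$. Suppose that $g\ge b$. Either $H_J\le0$, or $H_{J+1}\le\log(1+y)/L=O(g)$ by \eqref{eq:Flog}. By \eqref{eq:r} each later step subtracts at least $g$. So both sides of \eqref{eq:phase2} are $O(1)$.

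Suppose that $g<b$. Then $y=O(1)$. Also $H_J\ge b$: this was shown above for $J>1$, and for $J=1$ it follows from $w(\delta)\ge w_2=p^2$. By induction from \eqref{eq:r} and \eqref{eq:Flow}, using $r+p\le1$,
\[
r^ib-g/p^2\le H_{J+i}\le r^iy-g
\]
for every $i\ge1$ for which $H_{J+i}$ is defined. These bounds imply \eqref{eq:phase2}.
\end{proof}

For example, at exponent $L$, a waste of one packet per block requires $\log^*d+O(1)$ states. Beyond that point the least waste decreases geometrically with the number of states.

\section{Unlimited Memory}
\label{sec:unlimited}
By Theorem~\ref{thm:count}, every throughput below $p$ is compatible with the exponent $L$, for every finite $d$. With unlimited memory, the informative question is how soon the stall frequencies $\pi_k$ can become small. We answer it by showing that a short horizon acts as a bound on memory.

\begin{lem}
\label{lem:sim}
Consider any linear scheme with throughput $\tau$, and any $S\ge1$. There is an $S$-state scheme with throughput at least $\tau$ and exponent at least $-\log(S\pi_S)/(Sd)$.
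\end{lem}
\begin{proof}
Let $\sigma_t\in\{0,\ldots,S-1\}$ be the number of consecutive stalls just before block $t$, reduced modulo $S$. Let $Q^{(t)}$ be the stall probability of the code used in block $t$. Choose a sequence of $N$ along which, for every $i$, the averages over $t\le N$ of
\[
\Pr(\sigma_t=i),\quad\E[Q^{(t)}1_{\sigma_t=i}],\quad\E[W^{(t)}1_{\sigma_t=i}]
\]
converge. Write the limits as $\nu_i$, $\nu_iQ_i$ and $\nu_iW_i$.

For $i<S-1$, we have $\sigma_{t+1}=i+1$ exactly when $\sigma_t=i$ and block $t$ stalls. Hence $\nu_{i+1}=\nu_iQ_i$. Since $q^d\le Q^{(t)}\le1$, all the $\nu_i$ are positive and $\nu_0\ge1/S$. Lemma~\ref{lem:block} and the convexity of $w$ give $W_i\ge w(Q_i)$.

The new scheme uses, in state $i$, the mixed repetition code with stall probability $Q_i$. It moves to $i+1$ modulo $S$ after a stall, and to $0$ otherwise. It is irreducible with stationary distribution $\nu$, so its waste per block is at most $\sum_i\nu_iW_i\le d(p-\tau)$. Its matrix $M$ is a weighted cycle, and
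\[
\rho(M)^S=\prod_{i=0}^{S-1}Q_i=\frac{\nu_{S-1}Q_{S-1}}{\nu_0}\le S\pi_S .
\]
The last step holds because a stall with $\sigma_t=S-1$ completes $S$ consecutive stalls. Now apply Lemma~\ref{lem:irr}.
\end{proof}

\begin{thm}[Finite Horizon]
\label{thm:horizon}
Fix $p$, an integer $k\ge1$ and a real $\beta\in(0,k]$. Let $\tau^*$ be the supremum of the throughput over all linear schemes with $\pi_k\le q^{\beta d}$. As $d\to\infty$,
\[
d(p-\tau^*)=
\begin{cases}
c\log^{(k-\lceil\beta\rceil)}d+O(1),&\beta\le k-1,\\
p(\beta-k+1)d+O(1),&\beta>k-1.
\end{cases}
\]
\end{thm}

In the proof we put $S=k-\lceil\beta\rceil+1$ and $\gamma=\beta-\lceil\beta\rceil+1\in(0,1]$. The two cases are then $S\ge2$ and $S=1$.

\begin{proof}[Proof of Achievability]
For $S\ge2$, take the $S$-state ladder with $\lambda=L$ and $B=B_0+1$ from the proof of Theorem~\ref{thm:fixed}. It has the required throughput, and $\delta=q^d$. From any state, $k$ consecutive stalls follow one of at most $2^k$ paths. Each step of a path either stays in place, with weight $\delta$, or moves down.

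A path with fewer than $S-1$ moves has weight at most $\delta^{\lceil\beta\rceil+1}$. A path with $S-1$ moves stays in place $\lceil\beta\rceil$ times. It also includes the move from state $2$ to state $1$, whose weight is at most $q^{a_2}\le1/(1+H_1)=O(1/d)$. Thus $\pi_k=O(\delta^{\lceil\beta\rceil}/d)$, which is at most $q^{\beta d}$ for large $d$.

For $S=1$, let $a=\lceil\gamma d\rceil$. Use $C_d$ after a stall and $C_a$ otherwise. Then $\pi_k\le q^{a+(k-1)d}\le q^{\beta d}$. A block follows a stall with probability at most $q^a$, so the waste per block is at most $w_a+q^aw_d=p\gamma d+O(1)$.
\end{proof}

\begin{proof}[Proof of Converse]
Given any past, a block stalls with probability at least $q^d$. Hence $\pi_k\ge q^{(k-S)d}\pi_S$, and so $\pi_S\le q^{\gamma d}$.

If $S\ge2$, then for large $d$ Lemma~\ref{lem:sim} gives an $S$-state scheme with no smaller throughput and with exponent at least $\gamma L/(2S)$. Theorem~\ref{thm:fixed} then gives $d(p-\tau)\ge c\log^{(S-1)}d-O(1)$.

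If $S=1$, Lemma~\ref{lem:sim} gives a one-state scheme with no smaller throughput and with $Q\le q^{\gamma d}$. By Lemma~\ref{lem:block} and \eqref{eq:w}, $d(p-\tau)\ge p\gamma d-2$.
\end{proof}

With immediate feedback, $kd$ slots pass without a delivery with probability $q^{kd}$. With block-wise feedback, the probability $q^{(k-1)d}$ is available at a vanishing loss of throughput, and any better exponential rate in $d$ costs a constant fraction of capacity. In this sense, infrequent feedback costs exactly one block of waiting.

\section{Concluding Remarks}
We have determined the trade-off between throughput, in-order decoding exponent and number of controller states, for linear streaming with block-wise feedback. Time-invariant schemes suffer a loss of throughput that does not vanish as $d$ grows. One bit of memory reduces it to order $(\log d)/d$, and each further state applies another logarithm. A ladder of repetition codes is optimal at every point of the trade-off that finitely many states can achieve.

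The converses rely on linearity and on packets being indivisible. For instance, let $d=3$ and $p=3/4$, and split $e_1$ into two halves. Send the two halves and their sum in the three slots, and fill each slot with half a packet of new data. This gives $Q=5/32$ and $W=27/128$, whereas $w(5/32)=36/128$. So Lemma~\ref{lem:block} fails for divisible packets, and we leave the exact trade-off for them open, as well as that for nonlinear encoders and for channels with bursts of erasures.

\begin{thebibliography}{99}
\bibitem{jkw} G.~Joshi, Y.~Kochman, and G.~W. Wornell, ``The effect of block-wise feedback on the throughput-delay trade-off in streaming,'' arXiv:1403.0259, 2014.
\bibitem{jkw2} G.~Joshi, Y.~Kochman, and G.~W. Wornell, ``On throughput-smoothness trade-offs in streaming communication,'' arXiv:1511.08143, 2015.
\bibitem{weldon} E.~J. Weldon, Jr., ``An improved selective-repeat ARQ strategy,'' \emph{IEEE Trans. Commun.}, vol.~30, no.~3, 1982.
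\bibitem{birk} Y.~Birk and Y.~Keren, ``Judicious use of redundant transmissions in multichannel ALOHA networks with deadlines,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~17, no.~2, 1999.
\bibitem{yao} H.~Yao, Y.~Kochman, and G.~W. Wornell, ``A multi-burst transmission strategy for streaming over blockage channels with long feedback delay,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~29, no.~10, 2011.
\bibitem{garrido} P.~Garrido, D.~J. Leith, and R.~Ag\"uero, ``Joint scheduling and coding for low in-order delivery delay over lossy paths with delayed feedback,'' arXiv:1804.04921, 2018.
\bibitem{cohen} A.~Cohen, D.~Malak, V.~Bar Bracha, and M.~M\'edard, ``Adaptive causal network coding with feedback,'' arXiv:1905.02870, 2019.
\bibitem{sahai} A.~Sahai, ``Why block length and delay behave differently if feedback is present,'' arXiv:cs/0610138, 2006.
\bibitem{hellman} M.~E. Hellman and T.~M. Cover, ``Learning with finite memory,'' \emph{Ann. Math. Statist.}, vol.~41, no.~3, 1970.
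\bibitem{yavas} R.~C. Yavas, V.~Kostina, and M.~Effros, ``Variable-length feedback codes with several decoding times for the Gaussian channel,'' arXiv:2103.09373, 2021.
\bibitem{ssm} J.~K. Sundararajan, D.~Shah, and M.~M\'edard, ``ARQ for network coding,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2008.
\bibitem{harris} T.~E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~56, 1960.
\bibitem{puterman} M.~L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.
\end{thebibliography}

\end{document}
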